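\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\title{The Limits of League Structure in the Population Lotto Game with Random Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\maketitle

\section{Abstract}
The Nash equilibria of the Population Lotto Game sort players into leagues, and matches between leagues have certain outcomes. We ask how fine this hierarchy is when $n$ equally large sub-populations draw their budgets independently from one density. If the density is supported on a compact interval, and is positive and twice continuously differentiable there, the expected number of leagues is $O(n^{1/3})$. The expected fraction of matches played inside a league is then at least of order $n^{-1/3}$. The bound on the number of leagues has the right order whenever the interval starts at zero and the density has negative derivative. For uniform budgets on $[0,1]$ the expected number of leagues is asymptotic to $\frac14\log n$. For exponential budgets the leagues have exactly the law of the components removed from a growing random graph as they acquire cycles, and their expected number is asymptotic to $(9n/4)^{1/3}\,\Gamma(1/3)/\Gamma(2/3)$.

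\section{Introduction}

Organized competition usually comes in tiers. A country may have thousands of football clubs, no two equally wealthy, and still arrange them on a modest number of levels. A theory of why tiers exist should also say how many to expect, because that number limits how many wins and losses the tiers can explain.

Artiglio, Youkhana and Nishimura \cite{ayn} showed that tiers can arise from strategic resource allocation alone. In every Nash equilibrium of their Population Lotto Game the players separate into `leagues', and a member of a higher league defeats a member of a lower one with probability one. Their results do not restrict the number of leagues. With $n$ sub-populations, any number from $1$ to $n$ occurs for suitable budgets.

It is tempting to think that a fine hierarchy is typical. If a continuum of budgets has a strictly decreasing density, then it is an equilibrium for everyone to play exactly their budget, and the richer player always wins. One might expect $n$ sub-populations sampled from that density to form a number of leagues proportional to $n$.

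Our main result rules out such a strengthening. Take $n$ sub-populations of equal size, with budgets drawn independently from a density that is positive and $C^2$ on a compact interval and zero elsewhere. We prove that the expected number of leagues is at most
\[
1.72\,V^{2/3}n^{1/3}+O(n^{1/5}\log n),
\]
where $V$ is the logarithm of the ratio between the largest and smallest values of the density on the interval. Densities on $[0,\beta]$ with negative derivative attain the order $n^{1/3}$.

Two examples can be solved to leading order. Uniform budgets on $[0,1]$ produce only about $\frac14\log n$ leagues on average, and exponential budgets produce about $2.592\,n^{1/3}$. The second count comes from an identity that holds for every $n$. Add random edges to $n$ vertices, and delete each component as soon as it contains a cycle. The deleted sets, in order, have the law of the leagues from poorest to richest. The link between the two models is that the budget vectors which fill a given league form a permutohedron, and the volume of a permutohedron counts trees.

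The paper proceeds as follows. Section 3 reviews earlier work and section 4 sets up the model. In section 5 we derive the exact law of the leagues for any budget density. In section 6 we prove the general upper and lower bounds, and in section 7 we treat uniform and exponential budgets. Section 8 discusses what remains open. The constant for exponential budgets is calculated in the appendix.

\section{Related Work}

The Population Lotto Game extends the two-player General Lotto game \cite{hart}. Its aggregate equilibrium distribution also solves the gambling contest with random initial law of Feng and Hobson \cite{fh}. They proved existence and uniqueness of that distribution, and constructed it from left to right for finitely many budgets. Our Lemmas \ref{lem:ladder} and \ref{lem:nash} put this deterministic structure in the coordinates we need, and we do not claim uniqueness as new. We know of no earlier result on the number of leagues in a random population.

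The closest classical problem is to count the faces of the concave majorant of a random walk or of an empirical distribution function. For a uniform sample the face sizes are distributed as the cycle lengths of a uniform random permutation, so there are about $\log n$ faces \cite{sa,gp}. Strictly decreasing densities lead to the scale $n^{1/3}$ and to Brownian motion with parabolic drift \cite{groeneboom}. This theory suggested the orders of magnitude below, but it does not apply to leagues, which are determined by a condition on sums of budgets and have endpoints between the sample points. Such conditions occur for integrated random walks. In particular, the formula $h_\infty(s)=\sqrt{1-s}$ in section 7 is a variant of one that Vysotsky \cite{vysotsky} proved in studying sticky particles.

The graph process of section 7 is a continuous-time version of the fully frozen case of the frozen Erd\H{o}s--R\'enyi model of Contat and Curien \cite{cc}. The observation that its surviving part is a random forest, and the limiting jump rates in our appendix, go back to their work and to Britikov's enumeration of forests \cite{britikov}. Viau \cite{viau} studied the long-time behaviour of the scaling limit, and Krapivsky \cite{krapivsky} studied such graphs and their numbers of unicyclic components by kinetic methods. To our knowledge, the connection with equilibria and the asymptotic formula of Theorem \ref{thm:constant} are new.

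\section{The Population Lotto Game with Random Budgets}

There is a continuum of players. A player with budget $b>0$ chooses a distribution on $[0,\infty)$ with mean $b$ and meets a random opponent. Both draw from their distributions, and the larger draw wins. Let $G$ be the distribution function of a random player's draw, and let $g=G'$.

We use the following results of \cite[Sections 5 and 6]{ayn}. A profile is a Nash equilibrium exactly when $G$ is continuous and concave, $G(0)=0$, and $G$ is affine on the convex hull of each player's support. An equilibrium exists when there are finitely many budgets. A \emph{league} consists of the players whose budgets share a value of $g$, and a league with a smaller value beats one with a larger value almost surely.

Throughout, there are $n$ sub-populations, each of mass $1/n$. Their budgets $b_1,\dots,b_n$ are drawn independently from a density $\B$ before the game is played. We write $K_n$ for the number of leagues, which by Lemma \ref{lem:nash} is the same in all equilibria. For instance, two sub-populations form separate leagues exactly when one budget is more than three times the other.

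We will often use the quantities
\[
w_\ell(s)=\frac{\ell^\ell s^{\ell-1}}{2\,\ell!},\qquad c_\ell=\frac{\ell^\ell e^{-\ell}}{\ell!},\qquad T(z)=\sum_{\ell\ge1}\frac{\ell^{\ell-1}z^\ell}{\ell!}.
\]
The sequence $c_\ell$ decreases, and it is both bounded by and asymptotic to $(2\pi\ell)^{-1/2}$. The tree function $T$ satisfies $zT'=T/(1-T)$, and $T(se^{-s})=s$ for $0\le s\le1$.

\section{Nash Equilibria and Permutohedra}

For a vector $y$ and a set $S$ of indices, write $y(S)=\sum_{i\in S}y_i$. Let
\[
\Pi_\ell=\Big\{y\in\mathbb R^\ell:\ y(S)\ge\tfrac12|S|^2\text{ for all }S,\quad \textstyle\sum_iy_i=\tfrac12\ell^2\Big\}.
\]
This is the permutohedron whose vertices are the permutations of $(\frac12,\frac32,\dots,\ell-\frac12)$. Its projection to the first $\ell-1$ coordinates has volume $\ell^{\ell-2}$, the number of trees on $\ell$ labelled vertices \cite[Section 2]{postnikov}. Let $\mu_\ell$ be the uniform probability measure on $\Pi_\ell$.

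\begin{definition}[Ladder]
A ladder for $b\in(0,\infty)^n$ is an ordered partition $L_1,\dots,L_K$ of $\{1,\dots,n\}$, with sizes $\ell_j$, together with spacings $0<s_1<\dots<s_K$, such that for every $j$
\[
(b_i-x_{j-1})_{i\in L_j}\in s_j\Pi_{\ell_j},\qquad\text{where } x_0=0,\quad x_j=x_{j-1}+\ell_js_j.
\]
\end{definition}

\begin{lemma}\label{lem:ladder}
Every $b\in(0,\infty)^n$ has exactly one ladder. Its first spacing is
\begin{equation}\label{eq:first}
s_1=\min_{S\ne\emptyset}\frac{2b(S)}{|S|^2},
\end{equation}
and its remaining blocks and spacings form the ladder of $(b_i-x_1)_{i\notin L_1}$.
\end{lemma}
\begin{proof}
Given a ladder and a set $S$, put $a_j=|S\cap L_j|$. Then
\[
b(S)\ge\sum_j\Big(a_jx_{j-1}+\frac{s_ja_j^2}2\Big)\ge s_1\sum_j\Big(a_j\sum_{i<j}a_i+\frac{a_j^2}2\Big)=\frac{s_1|S|^2}2.
\]
Equality holds for $S=L_1$, and it fails if $S\not\subseteq L_1$. So (\ref{eq:first}) holds and $L_1$ is the largest minimizer. The remaining blocks form a ladder for the shifted budgets, and uniqueness follows by induction.

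For existence, define $s_1$ by (\ref{eq:first}) and let $L_1$ be a minimizer of greatest size. For nonempty $S$ disjoint from $L_1$ we have $b(S\cup L_1)>s_1(|S|+\ell_1)^2/2$, which says that $b(S)-|S|x_1>s_1|S|^2/2$. The shifted budgets are therefore positive, and by induction they have a ladder, whose first spacing exceeds $s_1$.
\end{proof}

\begin{lemma}\label{lem:nash}
In every Nash equilibrium the leagues are the blocks $L_j$ of the ladder, and $g=1/(ns_j)$ on $(x_{j-1},x_j)$.
\end{lemma}
\begin{proof}
A player who does not play a point mass has a budget in the interior of the convex hull of their support. Since $G$ has no atoms, each sub-population contains such players. So $b_i$ is interior to a maximal interval on which $G$ is affine, and all of sub-population $i$ plays in that interval.

These finitely many intervals carry all the mass. A concave distribution function increases strictly until it reaches $1$, so they are consecutive intervals $[x_{j-1},x_j]$ with $x_0=0$. The sub-populations playing in the $j$th interval form a league $L_j$. With $s_j=(x_j-x_{j-1})/|L_j|$ we have $g=1/(ns_j)$ there, so the $s_j$ increase strictly.

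For $S\subseteq L_j$, the average strategies of the sub-populations in $S$ sum to a measure of mass $|S|$ and density at most $1/s_j$ on $[x_{j-1},x_j]$. Its first moment $b(S)$ is thus at least $|S|x_{j-1}+s_j|S|^2/2$, with equality for $S=L_j$. Hence the leagues form a ladder.
\end{proof}

Ladders can now serve as coordinates on the space of budgets.

\begin{theorem}\label{thm:volume}
On the set of budget vectors with ordered leagues $L_1,\dots,L_K$, write $b_i=x_{j-1}+s_jy^{(j)}_i$ for $i\in L_j$. In these coordinates Lebesgue measure is
\begin{equation}\label{eq:volume}
\mathbf 1\{0<s_1<\dots<s_K\}\prod_{j=1}^K\frac12\,\ell_j^{\ell_j}s_j^{\ell_j-1}\,ds_j\,\mu_{\ell_j}(dy^{(j)}).
\end{equation}
For independent budgets with density $\B$, the sizes and increasing spacings therefore have the law
\begin{equation}\label{eq:law}
n!\prod_{j=1}^K\Big[w_{\ell_j}(s_j)\int\prod_{i=1}^{\ell_j}\B(x_{j-1}+s_jy_i)\,\mu_{\ell_j}(dy)\Big]ds_j .
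\end{equation}
\end{theorem}
\begin{proof}
The parametrization is bijective by Lemma \ref{lem:ladder}. Its Jacobian is block triangular, because $x_{j-1}$ depends only on earlier blocks. In a block of size $\ell$, replace the last budget by the sum of the block's budgets, which is $\ell x_{j-1}+s\ell^2/2$. This shows that the block has determinant $s^{\ell-1}\ell^2/2$ with respect to $(y_1,\dots,y_{\ell-1},s)$. Multiplying by the volume $\ell^{\ell-2}$ gives (\ref{eq:volume}). There are $n!/\prod_j\ell_j!$ ordered partitions with given sizes, which gives (\ref{eq:law}).
\end{proof}

A first consequence is an analogue of Sparre Andersen's theorem in which every cycle has weight $\frac12$.

\begin{corollary}
For uniform budgets on $[0,1]$, the probability that $G(1)=1$ is $4^{-n}\binom{2n}n$. Given this event, the partition into leagues has the Ewens distribution with parameter $\frac12$. That is, it is the cycle partition of a permutation chosen with probability proportional to $2^{-\#\mathrm{cycles}}$.
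\end{corollary}
\begin{proof}
The event is $x_K\le1$, which already forces all budgets to be at most $1$. Fix an unordered partition and put $d_j=\ell_js_j$. Summing (\ref{eq:volume}) over the orders of the blocks removes the indicator. So the joint probability of the event and the partition is
\[
2^{-K}\int_{d_1+\dots+d_K\le1}\prod_jd_j^{\ell_j-1}=\frac{2^{-K}}{n!}\prod_j(\ell_j-1)!.
\]
The last product counts the permutations with this cycle partition. The sum of $2^{-\#\mathrm{cycles}}$ over all permutations is $\frac12\cdot\frac32\cdots(n-\frac12)=n!\,4^{-n}\binom{2n}n$.
\end{proof}

\section{Bounds on the Number of Leagues}

Many leagues are unlikely because all of their spacings must come out in increasing order. We first make this precise for densities whose logarithm is piecewise affine.

\begin{lemma}\label{lem:moment}
Let the budget density $p$ be supported on a compact interval divided into $m$ subintervals, or cells, with $\log p$ affine on each cell. Suppose that $\max p/\min p\le e^V$ on the interval. Then for $n\ge2$,
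\[
\log\E\,4^{K_n}\le3(V^2n/2)^{1/3}+O(m\log n),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
For a league of size $\ell$ and spacing $s$ starting at $x$, put $\Lambda=n\int_x^{x+\ell s}p$ and
\[
\kappa_\ell(x,ds)=w_\ell(s)e^{-\Lambda}\int\prod_{i=1}^\ell np(x+sy_i)\,\mu_\ell(dy)\,ds .
\]
The values of $\Lambda$ along a ladder sum to at most $n$, and $n!\le e\sqrt n\,(n/e)^n$. So the law (\ref{eq:law}) is at most $e\sqrt n\prod_j\kappa_{\ell_j}(x_{j-1},ds_j)$.

We bound $\kappa_\ell$ in two ways. First, its total mass is at most $1$. Indeed, take a Poisson process of intensity $np$. By the change of variables in Theorem \ref{thm:volume}, the total mass is the probability that there are at least $\ell$ points after $x$, that the first $\ell$ of them lie in $x+s\Pi_\ell$ for some $s$, and that no other point lies in $[x,x+\ell s]$.

Second, suppose that $[x,x+\ell s]$ lies in one cell. The $y_i$ have average $\ell/2$ and $\log p$ is affine. The product in $\kappa_\ell$ therefore equals $(np(x+\ell s/2))^\ell$, which is at most $(\Lambda/(\ell s))^\ell$ since $p$ is convex on the cell. With $P_\ell(\Lambda)=e^{-\Lambda}\Lambda^\ell/\ell!$, this gives
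\[
\kappa_\ell(x,ds)\le\nu_\ell(ds):=\sup_{\min p\le a\le\max p}P_\ell(na\ell s)\,\frac{ds}{2s}.
\]
The function $P_\ell$ is unimodal with maximum $c_\ell$, and $\int_0^\infty P_\ell(\Lambda)\,d\Lambda/\Lambda=1/\ell$. Hence $\nu_\ell$ has total mass $|\nu_\ell|\le\frac12(Vc_\ell+1/\ell)$.

Call a league exceptional if its interval is not contained in a cell. Such an interval has a cell endpoint in its interior, so there are at most $m+1$ of them. Fix their indices and sizes, in at most $(n^2+1)^{m+1}$ ways. For every other league replace $\kappa_\ell$ by $\nu_\ell$, which does not depend on $x$, and keep only the order constraints among those leagues. Now integrate out the exceptional spacings from last to first. Each integral is at most $1$.

If there are $k$ other leagues, then after summing over their sizes the order constraint contributes a factor $1/k!$. Their sizes sum to at most $n$. For any $\epsilon\ge0$ we obtain
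\[
\E\,4^{K_n}\le e\sqrt n\,(4n^2+4)^{m+1}\,e^{\epsilon n}\sum_{k\ge0}\frac1{k!}\Big(4\sum_{\ell\le n}e^{-\epsilon\ell}|\nu_\ell|\Big)^k .
\]
If $V=0$, take $\epsilon=0$. Otherwise use $\sum_\ell c_\ell e^{-\epsilon\ell}\le(2\epsilon)^{-1/2}$ to bound the logarithm by $\epsilon n+V\sqrt{2/\epsilon}+O(m\log n)$, and take $\epsilon=(V^2/(2n^2))^{1/3}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\B$ be positive and $C^2$ on a compact subinterval of $[0,\infty)$ and zero elsewhere. Let $V=\log(\max\B/\min\B)$ on that interval. Then
\[
\E K_n\le1.72\,V^{2/3}n^{1/3}+O(n^{1/5}\log n),
\]
where the implied constant depends on $\B$.
\end{theorem}
\begin{proof}
Interpolate $\log\B$ linearly on $m=\lceil n^{1/5}\rceil$ equal cells, exponentiate, and normalize to get a density $p$. Then $\max p/\min p\le e^V$ and $\B/p=1+O(m^{-2})$. Hence
\[
\int\B\log(\B/p)\le\int(\B-p)^2/p=O(m^{-4}).
\]
Jensen's inequality, applied to $4^{K_n}\prod_ip(b_i)/\B(b_i)$ under $\B$, gives
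\[
(\log4)\,\E_{\B}K_n\le\log\E_p4^{K_n}+n\int\B\log(\B/p).
\]
Apply Lemma \ref{lem:moment} and note that $3\cdot2^{-1/3}/\log4<1.72$.
\end{proof}

This gives a lower bound on the share of matches that the order of the leagues does not decide.

\begin{corollary}
Under the same assumptions, the expected fraction of matches played inside a league is at least $c\,n^{-1/3}$, for some $c>0$ depending on $\B$.
\end{corollary}
\begin{proof}
The fraction is $\sum_j(\ell_j/n)^2\ge1/K_n$, and $\E(1/K_n)\ge1/\E K_n$.
\end{proof}

The exponent in Theorem \ref{thm:upper} cannot be lowered. The budgets in a league must average to the midpoint of its interval, and for a decreasing density this is unlikely on a long interval.

\begin{theorem}\label{thm:lower}
Let $\B$ be $C^1$ with $\B'<0$ on $[0,\beta]$, and zero elsewhere. Then $\E K_n\ge c\,n^{1/3}$ for some $c>0$ depending on $\B$.
\end{theorem}
\begin{proof}
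Choose $a>0$ with $\B'\le-a$. For an interval $J\subset[0,\infty)$ with midpoint $z\le\beta$, let $\Delta(J)=\sum_{b_i\in J}(b_i-z)$. Every league interval has such a midpoint and satisfies $\Delta(J)=0$. For fixed $J$,
\[
\E\Delta(J)=-n\int_0^{|J|/2}u\,\big(\B(z-u)-\B(z+u)\big)\,du\le-\frac{an|J|^3}{24}.
\]

Fix $x\in[0,\beta/2]$. Put $M(y)=\#\{i:b_i\le y\}-n\int_0^y\B$ and $M_d=\sup_{|y-x|\le d}|M(y)-M(x)|$. Conditioning on the number of budgets in $[x-d,x+d]$ and applying the Dvoretzky--Kiefer--Wolfowitz inequality gives $\E M_d^2=O(nd)$. Integration by parts gives $|\Delta(J)-\E\Delta(J)|\le2|J|M_d$, simultaneously for all $J\ni x$ with $|J|\le d$.

So if $x$ lies in a league interval with length in $(d/2,d]$, then $M_d\ge and^2/192$. This has probability $O(1/(nd^3))$. Summing over dyadic $d$, there is a constant $A$, independent of $x$ and $n$, such that $x$ lies in a league interval longer than $An^{-1/3}$ with probability at most $\frac14$. The league intervals cover $[0,\beta/2]$ with probability tending to $1$. For large $n$, those of length at most $An^{-1/3}$ thus have expected total length at least $\beta/4$, and $\E K_n\ge\beta n^{1/3}/(4A)$.
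\end{proof}

\section{Leagues in Uniform and Exponential Populations}

For uniform budgets $V=0$, and the number of leagues is far smaller than $n^{1/3}$.

\begin{theorem}\label{thm:uniform}
For uniform budgets on $[0,1]$, $\E K_n\sim\frac14\log n$.
\end{theorem}
\begin{proof}
Rescaling all budgets does not change the leagues. We may therefore use the first $n$ points $\xi_1<\dots<\xi_n$ of a unit Poisson process. In random order they have density $e^{-\max_ib_i}/n!$. Let $v_\ell(s)=w_\ell(s)e^{-\ell s}$, which has integral $1/(2\ell)$, and define $a_t(s)$ and $A_j(s)$ by
\[
\sum_{t\ge0}a_t(s)z^t=\exp\Big(\sum_{\ell\ge1}z^\ell\int_0^sv_\ell\Big),\qquad A_j=\sum_{t<j}a_t .
\]
By (\ref{eq:first}), the first spacing of a sample of size $j$ exceeds $s$ with probability
\[
h_j(s)=\Prob\big(\xi_1+\dots+\xi_i>si^2/2\text{ for all }1\le i\le j\big),
\]
which decreases in $j$ to a limit $h_\infty(s)$.

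At a boundary $x$ between leagues, the density factors through $e^{-\max b}=e^{-x}e^{-(\max b-x)}$. By Lemma \ref{lem:ladder} and Theorem \ref{thm:volume}, the leagues with spacing at most $s$ contain exactly $t<n$ sub-populations with probability $a_t(s)h_{n-t}(s)$. In the same way, a league ends at rank $t$, for $0<t<n$, with probability $\int h_{n-t}\,da_t$. Thus
\begin{equation}\label{eq:count}
\E K_n=1+\sum_{t=1}^{n-1}\int_0^\infty h_{n-t}\,da_t .
\end{equation}

For $t\ge j\ge1$ we have
\begin{equation}\label{eq:three}
h_j\le\frac1{A_j},\qquad a_t\le\frac{A_t}{2t},\qquad A_t\le2\sqrt{t/j}\,A_j .
\end{equation}
The first bound follows from $\sum_{t<j}a_th_{j-t}\le1$. The second follows from $ta_t=\sum_\ell\ell a_{t-\ell}\int_0^sv_\ell$, and the third follows by iterating the second. In particular $A_n\le2\sqrt n$.

For $s<1$ the identities for $T$ give $\sum_\ell v_\ell=\frac12(1-s)^{-1}$ and $\sum_\ell\ell v_\ell=\frac12(1-s)^{-3}$. Hence
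\begin{equation}\label{eq:infinite}
A_\infty(s)=(1-s)^{-1/2},\qquad\sum_tta_t(s)\le\frac{A_\infty(s)}{4(1-s)^2}.
\end{equation}
If all spacings are at most $s<1$ then $\xi_n\le ns$, an event whose probability tends to zero. So $\sum_{t<n}a_th_{n-t}\to1$, and dominated convergence gives $h_\infty=1/A_\infty$.

Fix $\epsilon\in(0,\frac12)$, and put $j=\lceil\epsilon n\rceil$ and $\eta=n^{-1/2}\log n$. By (\ref{eq:infinite}) and Markov's inequality, $A_j\sim A_n\sim A_\infty$ uniformly on $[0,1-\eta]$. Since $h_{n-t}\ge h_\infty$, formula (\ref{eq:count}) gives the lower bound
\[
\E K_n\ge\int_0^{1-\eta}\frac{dA_n}{A_\infty}\sim\log A_n(1-\eta)\sim\frac14\log n .
\]

For the upper bound, the terms of (\ref{eq:count}) with $t\le n-j$ sum to at most $\int h_j\,dA_n$. We split this integral into three ranges. Since $h_j\le1/A_j$, the range $s\le1-\eta$ contributes at most $(\frac14+o(1))\log n$. By (\ref{eq:three}) and $A_n'\le A_n\sum_{\ell<n}v_\ell$, the range $|s-1|\le\eta$ contributes at most
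\[
\frac2{\sqrt\epsilon}\sum_{\ell<n}\int_{1-\eta}^{1+\eta}v_\ell\le\frac2{\sqrt\epsilon}\sum_{\ell<n}\min\Big\{\frac1{2\ell},\frac{O(\eta)}{\sqrt\ell}\Big\}=O(\epsilon^{-1/2}\log\log n).
\]
The range $s>1+\eta$ contributes at most $2\sqrt n\,h_j(1+\eta)$. This tends to zero, because Bernstein's inequality for $\xi_1+\dots+\xi_j$, a weighted sum of independent exponentials, gives $h_j(1+\eta)\le e^{-cj\eta^2}$ for large $n$ and some $c>0$.

The remaining terms have $i=n-t<j$. Integrating by parts twice and using (\ref{eq:three}),
\[
\int h_i\,da_t\le\frac1{\sqrt{ti}}\int A_i\,d(-h_i)=\frac1{\sqrt{ti}}\Big(1+\int h_i\,dA_i\Big)\le\frac{1+\log(2\sqrt n)}{\sqrt{ti}}.
\]
Their sum is $O(\sqrt\epsilon\log n)$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

For exponential budgets the joint density depends only on the total budget. The integrals in (\ref{eq:law}) then disappear, and what remains can be read as a statement about graphs.

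\begin{definition}[Cycle Deletion Process]
Start with $n$ isolated vertices. Independently, each pair of distinct vertices receives edges at rate $1$, and each vertex receives loops at rate $\frac12$. As soon as a component contains a cycle, its vertices are deleted. Loops and double edges count as cycles.
\end{definition}

\begin{theorem}\label{thm:graph}
Let $\B(x)=e^{-x}$ on $[0,\infty)$. For every $n$, the sequence $(L_j,s_j)_j$ of leagues and spacings has the same law as the sequence of deleted sets and deletion times in the cycle deletion process.
\end{theorem}
\begin{proof}
Put $r_j=\sum_{i>j}\ell_i$. The total budget is
\[
\sum_j\ell_j\big(x_{j-1}+\tfrac12\ell_js_j\big)=\sum_js_j\big(\tfrac12\ell_j^2+\ell_jr_j\big).
\]
By (\ref{eq:volume}), the leagues and spacings have density
\[
\prod_j\Big(\ell_j^{\ell_j-2}s_j^{\ell_j-1}e^{-s_j\ell_j^2/2}\Big)\cdot\frac{\ell_j^2}2\cdot e^{-s_j\ell_jr_j}.
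\]
The graph process deletes the sets $L_j$ at the times $s_j$ exactly when three things happen for every $j$. The edges arriving inside $L_j$ before $s_j$ form a spanning tree, another edge or loop arrives inside $L_j$ at $s_j$, and no edge joins $L_j$ to a later set before $s_j$. These conditions concern independent parts of the arrival processes. The total arrival rate inside $L_j$ is $\ell_j^2/2$, so they give the three factors above.
\end{proof}

Informally, the deletions keep the graph near its critical point. When $r$ vertices remain, the deleted components have size of order $r^{2/3}$, and summing $r^{-2/3}$ over $r\le n$ suggests the order $n^{1/3}$. The appendix proves the following precise form.

\begin{theorem}\label{thm:constant}
For exponential budgets,
\[
\lim_{n\to\infty}\frac{\E K_n}{n^{1/3}}=\Big(\frac94\Big)^{1/3}\frac{\Gamma(1/3)}{\Gamma(2/3)}=2.592\ldots
\]
\end{theorem}

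\section{Conclusion and Future Work}

Strategic resource allocation creates leagues, but in the random populations studied here it creates far fewer leagues than budgets. For smooth positive densities on a compact interval, the expected number is at most of order $n^{1/3}$, and this order is attained. Any finer hierarchy must come from the structure inside leagues. Our bounds do not say that matches inside a league are close, only that league membership does not decide them.

A smooth decreasing density looks exponential on short intervals, which suggests a common form of Theorems \ref{thm:lower} and \ref{thm:constant}.

\begin{conjecture}[Universality of the League Count]
If $\B$ is positive and $C^2$ with $\B'<0$ on $[0,\beta]$, and zero elsewhere, then
\[
\E K_n\sim\frac{\Gamma(1/3)}{\Gamma(2/3)}\Big(\frac n{12}\Big)^{1/3}\int_0^\beta\Big(\frac{\B'(x)^2}{\B(x)}\Big)^{1/3}dx .
\]
\end{conjecture}

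For these densities we have proved the order of growth but not the constant. It would also be interesting to find the fluctuations of $K_n$, to count the sub-leagues of \cite{ayn}, and to allow sub-populations of unequal sizes.

\section*{Appendix}
\subsection*{Calculations for Theorem \ref{thm:constant}}

By Theorem \ref{thm:graph}, we must count the deletions in the graph process. Let $R(s)$ be the number of vertices remaining at time $s$, and write $\tau=1/s$.

\paragraph{Deletion rates.}
Let $r!f_r(s)$ be the sum of $s^{\#\mathrm{edges}}$ over all forests on $r$ labelled vertices, so that
\[
f(z):=\sum_rf_r(s)z^r=\exp\Big(\sum_\ell\frac{\ell^{\ell-2}s^{\ell-1}z^\ell}{\ell!}\Big).
\]
Given the deletions up to time $s$, the only condition on the edges among the remaining vertices is that they form a forest. If $R(s)=r$, the expected number of its trees with $\ell$ vertices is $\ell^{\ell-2}s^{\ell-1}f_{r-\ell}/(\ell!f_r)$, and each is deleted at rate $\ell^2/2$. So $R$ is a Markov process that jumps from $r$ to $r-\ell$ at rate
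\[
q_\ell(r,s)=w_\ell(s)f_{r-\ell}(s)/f_r(s).
\]

The total rate $q=\sum_\ell q_\ell$ is at least $r/2$, because of loops. It is also nondecreasing in $s$. Indeed, $q(r,s)=-\partial_s\log F_r(s)$, where $F_r(s)$ is the probability that a process on $r$ vertices has no deletion by time $s$. By Theorem \ref{thm:graph} and (\ref{eq:first}),
\[
F_r(s)=\int\mathbf 1\{b(S)>s|S|^2/2\text{ for all }S\ne\emptyset\}\,e^{-\sum_ib_i}\,db .
\]
The integrand is log-concave in $(b,s)$, and marginals of log-concave functions are log-concave \cite{prekopa}.

Let $D=z\,d/dz$ and $T=T(sz)$. Then $Df=\tau Tf$, and $w:=\sum_\ell w_\ell z^\ell=\tau T/(2(1-T))$. It follows that $D(wf)-\tau wf=(Dw)f-\frac\tau2Df$. Comparing coefficients of $z^r$ gives
\begin{equation}\label{eq:identity}
\sum_\ell\ell q_\ell=\frac{\tau r}2+(r-\tau)q .
\end{equation}

\paragraph{Early and late times.}
For $r\ge\tau$, the right side of (\ref{eq:identity}) is at least $r^2/2$, since $q\ge r/2$. Hence $\frac d{ds}\E R\le-\frac12((\E R)^2-\tau^2)$. Where $\E R=3\tau$ this derivative is at most $-4\tau^2$, which is less than the derivative of $3\tau$. Therefore
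\begin{equation}\label{eq:remaining}
\E R(s)\le3\tau\quad\text{for all }s>0 .
\end{equation}

Set $\tau_1=n+n^{2/3}$ and $\tau_2=n^{1/4}$. By (\ref{eq:remaining}), at most $3n^{1/4}$ deletions are expected after time $1/\tau_2$. For $s<1/n$, the left side of (\ref{eq:identity}) is nonnegative, so $q\le n/(2(1-ns))$. Thus $O(\log n)$ deletions are expected before time $1/\tau_1$.

A deleted vertex starts a path, with some number $i\ge1$ of vertices, whose last vertex has a further edge to a vertex of the path. Counting such paths gives
\begin{equation}\label{eq:start}
\E\big(n-R(s)\big)\le n\sum_{i\ge1}(ns)^{i-1}is=O(n^{2/3})\qquad\text{at }s=1/\tau_1 .
\end{equation}

\paragraph{Rescaling.}
Between these two times use the clock $t=3\tau_1^{1/3}-3\tau^{1/3}$, for which $dt=\tau^{4/3}ds$. Its total duration is $\Theta\sim3n^{1/3}$. Let $Y=(R-\tau)/\tau^{2/3}$. Between jumps $Y$ increases at speed $1+\frac23Y\tau^{-1/3}=\frac13+\frac{2R}{3\tau}$. It jumps down by $u=\ell\tau^{-2/3}$ at rate $\tau^{-4/3}q_\ell$, and we write $\lambda_\tau(y)$ for the total rate at $Y=y$.

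Let $\langle\cdot\rangle$ denote the expected time average over this period. It remains to find the limit of $\langle\lambda_\tau(Y)\rangle$, since
\begin{equation}\label{eq:goal}
\E K_n=\Theta\,\langle\lambda_\tau(Y)\rangle+o(n^{1/3}).
\end{equation}

Let $X_\tau$ be compound Poisson, with jumps of size $\ell$ having intensity $\tau c_\ell/\ell^2$. Its mean is $\tau$, and $\Prob(X_\tau=r)$ is proportional to $f_r(s)(es)^{-r}$. Hence
\begin{equation}\label{eq:rates}
q_\ell=\frac{\tau c_\ell}2\,\frac{\Prob(X_\tau=r-\ell)}{\Prob(X_\tau=r)} .
\end{equation}
Put $Z_\tau=(X_\tau-\tau)/\tau^{2/3}$. For $z\ge0$, as $\tau\to\infty$,
\[
\log\E e^{-zZ_\tau}\longrightarrow\int_0^\infty\frac{e^{-zu}-1+zu}{\sqrt{2\pi}\,u^{5/2}}\,du=\gamma z^{3/2},\qquad\gamma=\frac{2\sqrt2}3 .
\]
The limit law is stable of index $3/2$, with a smooth density $\phi$ that is positive on $\mathbb R$. Gnedenko's local limit theorem \cite[\S50]{gk} gives
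\[
\sup_r\big|\tau^{2/3}\Prob(X_\tau=r)-\phi\big((r-\tau)/\tau^{2/3}\big)\big|\to0 .
\]

So, uniformly for $y$ in compact sets, the measure of jump rates converges weakly to
\[
k(u)\frac{\phi(y-u)}{\phi(y)}\,du,\qquad k(u)=(8\pi u)^{-1/2}\mathbf 1\{u>0\},
\]
and $\lambda_\tau\to\lambda:=(k*\phi)/\phi$. Here the bound $c_\ell\le(2\pi\ell)^{-1/2}$ controls both ends: jumps with $u<1/A$ or $u>A$ have total rate $O(A^{-1/2})$.

\paragraph{Tightness.}
By (\ref{eq:identity}), jumps lower $Y$ at mean rate $\frac r{2\tau}+y\lambda_\tau(y)$. For $y\le0$ this rate lies in $[0,\frac12]$, and in particular $|y|\lambda_\tau(y)\le\frac12$. The net drift of $Y$ is
\begin{equation}\label{eq:drift}
\frac13+\frac r{6\tau}-y\lambda_\tau(y).
\end{equation}
Initially $Y\le0$, and at the end $Y\ge-\tau_2^{1/3}$. Averaging (\ref{eq:drift}) and using (\ref{eq:remaining}) gives $\langle Y\lambda_\tau(Y)\rangle\le\frac56+o(1)$. So for large $n$,
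\begin{equation}\label{eq:ui}
\langle|Y|\lambda_\tau(Y)\rangle\le2,\qquad\text{and hence}\qquad\langle\lambda_\tau(Y)\rangle=O(1).
\end{equation}

Pass to any subsequence along which the averaged law of $Y$ has a vague limit $\rho$. For $y\ge0$, monotonicity gives $q(r,s)\ge q(r,1/r)=r^{4/3}\lambda_r(0)$. Thus $\lambda_\tau(y)\ge\lambda(0)/2$ for large $n$, and (\ref{eq:ui}) shows that no mass escapes to $+\infty$.

For the other side take $M_0>0$ and $M>M_0+1$, and consider the drift of $(-Y-M)_+$. When $y<-M$ it is at most $-\frac13$, by (\ref{eq:drift}). When $-M\le y\le-M_0$ it is at most $\frac12$. When $y>-M_0$, formula (\ref{eq:rates}) and the monotonicity of $c_\ell$ bound it, for large $n$, by
\[
\lambda_\tau(y)\,\frac{\E(-Z_\tau-M)_+}{\Prob(-M_0-1\le Z_\tau\le-M_0)}\le C(M_0)e^{-M}\lambda_\tau(y).
\]
The last step uses the boundedness of $\E e^{-Z_\tau}$. By (\ref{eq:start}), $\E|Y|=O(1)$ at the start. Averaging the drift therefore yields
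\[
\tfrac13\limsup_n\langle\mathbf 1\{Y<-M\}\rangle\le\tfrac12\rho\big((-\infty,-M_0]\big)+C'(M_0)e^{-M}.
\]
Let $M\to\infty$ and then $M_0\to\infty$. No mass escapes to $-\infty$, so $\rho$ is a probability measure. By (\ref{eq:ui}), $\langle\lambda_\tau(Y)\rangle\to\int\lambda\,d\rho<\infty$ along the subsequence.

\paragraph{The limiting law.}
For smooth $\psi$ with compact support, the averaged drift of $\psi(Y)$ is $O(1/\Theta)$. We can pass to the limit by the convergence of the rates on compact sets, using (\ref{eq:ui}) outside them. This gives
\[
\int\Big(\psi'(y)+\int_0^\infty\big(\psi(y-u)-\psi(y)\big)k(u)\frac{\phi(y-u)}{\phi(y)}\,du\Big)\rho(dy)=0 .
\]
In the sense of distributions, this says that
\begin{equation}\label{eq:stationary}
\rho'=\mathcal J\rho-\lambda\rho,\qquad\mathcal J\rho(y)=\phi(y)\int_{x>y}\frac{k(x-y)}{\phi(x)}\,\rho(dx).
\end{equation}
Here $\mathcal J\rho$ is a function with integral $\int\lambda\,d\rho$. So $\rho'$ is a finite measure and $\rho$ has a density. By (\ref{eq:stationary}) again, that density has an integrable derivative.

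At most one probability density with $\int\lambda\rho<\infty$ solves (\ref{eq:stationary}). To see this, let $\delta$ be the difference of two. Then $|\delta|'=\operatorname{sgn}(\delta)\mathcal J\delta-\lambda|\delta|$ almost everywhere, and integration gives
\[
\int\operatorname{sgn}(\delta)\mathcal J\delta=\int\lambda|\delta|=\int\mathcal J|\delta| .
\]
Hence $|\mathcal J\delta|=\mathcal J|\delta|$ almost everywhere. So $\delta$ has one sign on $(y,\infty)$ for almost every $y$, and therefore on $\mathbb R$. Its integral is zero, so $\delta=0$.

To find the solution, note that $\phi$ and $k$ have Laplace transforms $e^{\gamma z^{3/2}}$ and $(8z)^{-1/2}$, and that
\[
\Big(\frac12\frac{d^2}{dz^2}-z\Big)e^{\gamma z^{3/2}}=(8z)^{-1/2}e^{\gamma z^{3/2}} .
\]
Thus $k*\phi=\frac12y^2\phi-\phi'$, that is, $\lambda(y)=\frac12y^2-\phi'(y)/\phi(y)$. Now take
\[
\rho(y)=\frac{\phi(y)\phi(-y)}{(\phi*\phi)(0)} .
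\]
Then $\mathcal J\rho(y)=\lambda(-y)\rho(y)$ and $\rho'(y)/\rho(y)=\lambda(-y)-\lambda(y)$, so (\ref{eq:stationary}) holds. Also $\int\lambda\rho<\infty$, because $k*\phi$ is bounded. Every subsequential limit is therefore this density, and
\[
\langle\lambda_\tau(Y)\rangle\longrightarrow\int\lambda\rho=\frac{(k*\phi*\phi)(0)}{(\phi*\phi)(0)} .
\]

\paragraph{The constant.}
Both values are given by Laplace inversion. For $a>0$, moving the contour to the rays $\arg z=\pm2\pi/3$ gives
\[
\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}z^{a-1}e^{2\gamma z^{3/2}}dz=\frac2{3\pi}\sin\Big(\frac{2\pi a}3\Big)\Gamma\Big(\frac{2a}3\Big)(2\gamma)^{-2a/3}.
\]
Taking $a=\frac12$ and $a=1$,
\[
\int\lambda\rho=\frac{(2\gamma)^{1/3}}{\sqrt8}\,\frac{\Gamma(1/3)}{\Gamma(2/3)}=12^{-1/3}\,\frac{\Gamma(1/3)}{\Gamma(2/3)} .
\]
Since $\Theta\sim3n^{1/3}$ and $3\cdot12^{-1/3}=(9/4)^{1/3}$, equation (\ref{eq:goal}) proves Theorem \ref{thm:constant}. \qed

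\end{document}
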